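\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{ass}[theo]{Assumption}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}
\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Fit}{\mathrm{Fit}}

\title{Active learning with rejection:\\ faster than the minimax rate at every distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

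\begin{document}
\maketitle

\begin{abstract}
Denis, Hebiri, Ndjia Njike and Siebert showed that an active learner based on rejection has excess risk $\widetilde O(N^{-2/(d+1)})$ after $N$ labels. They assume a Lipschitz regression function, a nearly uniform marginal on $[0,1]^d$, and a score with bounded density. The exponent is minimax optimal. We prove that for $d\ge2$ this rate can nevertheless be beaten at all these distributions simultaneously. One algorithm has excess risk at most $\theta_N N^{-2/(d+1)}$, where $\theta_N\to0$ for each distribution and $\sum_N\theta_N^{(d+1)/(d-1)}/N$ is bounded uniformly over the class. A matching lower bound shows that this series decides exactly which rates a single distribution can force. Both results extend to H\"older exponents $\beta\le1$ and margin exponents $\alpha$ with $\alpha\beta=1$. When $\alpha\beta<1$ we show that no such gain is possible.
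\end{abstract}

\section{Introduction}

In many classification problems labels cost much more than instances. An active learner therefore spends its budget of $N$ labels in the \emph{uncertain region}, where the Bayes label is still in doubt. \citet{DHNS} proposed to compute this region by \emph{rejection}: at each step, a prescribed proportion of the instances, those with the lowest estimated confidence, is passed on to the next step. Their main result (Theorem~3.5) concerns a Lipschitz regression function $\eta$ on $[0,1]^d$, a marginal density bounded above and below, and a score $\max(\eta,1-\eta)$ with bounded density. It bounds the excess risk by $\widetilde O(N^{-2/(d+1)})$. In the worst case, at most the logarithmic factors can be removed.

A worst-case lower bound, however, selects a new distribution for every budget. In this paper the distribution $P$ is fixed while the budget grows. For $d\geq2$ we construct an active classifier $\hat g_N$ whose excess risk is at most $\theta_N(P)N^{-2/(d+1)}$, where
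\[
\theta_N(P)\longrightarrow0\quad\text{for every }P,
\qquad
\sup_P\sum_{N\ge1}\frac{\theta_N(P)^{\frac{d+1}{d-1}}}{N}<\infty .
\]
Thus $\widetilde O$ becomes $o$. Moreover, for most budgets on a logarithmic scale, the positive power of $\log N$ hidden in $\widetilde O$ becomes the negative power $(\log N)^{-(d-1)/(d+1)}$. We also prove that neither statement can be improved.

The reason is geometric. The assumptions limit the area of the decision boundary, and each scale at which the boundary is far from flat consumes part of this area. The boundary is therefore nearly flat at most scales. At such a scale the learner can replace many small histogram cells by one half-space, and locate that half-space more precisely with the labels it has saved.

Section~\ref{sec:background} discusses earlier work. Section~\ref{sec:algo} presents the algorithm and the results. Section~\ref{sec:practical} counts the labels and works out an example, and Section~\ref{sec:conclusion} lists open questions. The proofs are in the Appendix.

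\section{Background}\label{sec:background}

We first recall the known minimax rates, then the use of rejection, and finally what is known about rates at a fixed distribution.

\subsection{Active learning}

\citet{CN} determined, up to logarithms, the minimax rates when the decision boundary is the graph of a smooth function, and \citet{LCK18} gave an adaptive strategy for that model. We assume instead that $\eta$ is $\beta$-H\"older with $\beta\le1$ and satisfies a margin condition with exponent $\alpha$. The passive minimax rate is then $N^{-\beta(1+\alpha)/(2\beta+d)}$ \citep{AT}. For active learning, \citet{Minsker} proved a minimax lower bound of order
\begin{equation}\label{eq:minimax}
N^{-\frac{\beta(1+\alpha)}{2\beta+d-\alpha\beta}}
\end{equation}
and nearly attained it under an additional condition on $\eta$. \citet{LCK17} removed that condition. Without knowing $\alpha$ or $\beta$, they attain \eqref{eq:minimax} up to logarithmic factors. \citet{KYZ} extended the upper bound to several classes, and showed that the gain over passive learning disappears if $\{\eta=1/2\}$ may have positive mass. Under these assumptions, none of the upper bounds just cited goes below \eqref{eq:minimax}.

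\subsection{Active learning with reject option}

A classifier with reject option may decline to predict \citep{Chow}. One way to tune it is to fix the proportion of rejected instances, so that the threshold is a quantile of the score \citep{DH}. \citet{DHNS} use this rule during training, with the rejected set as the next sampling region. We keep their idea in the first step of our algorithm. It makes the number of labels predictable and requires no knowledge of the Lipschitz constant.

\subsection{Rates at a fixed distribution}

In nonparametric regression, an estimator can be superefficient at every point of a Sobolev class \citep{BLZ}. In the other direction, \citet{AGK} and \citet{Antos} give lower bounds for passive learning that hold at a fixed distribution for infinitely many sample sizes. \citet{BHV} showed that fixing the target also changes the label complexity of realizable active learning.

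The regression argument does not apply to our problem. It relies on the regularity of a Lipschitz function at almost every point. The excess risk is instead governed by a shrinking neighborhood of the null set $\{\eta=1/2\}$, and $\eta$ need not be differentiable anywhere on that set.

\subsection{Contributions}

\begin{itemize}
\item For $d\ge2$ and $\alpha\beta=1$, which includes the setting of \citet{DHNS}, we give an algorithm that is faster than \eqref{eq:minimax} at every distribution (Theorem~\ref{th:upper}). Nothing is assumed about the shape of the decision boundary.
\item We characterize by a series test the rates that a single distribution can force, and we determine the worst-case gain averaged over budgets (Theorem~\ref{th:lower} and Corollary~\ref{cor}).
\item For $\alpha\beta<1$ we show that a single distribution forces the rate \eqref{eq:minimax} at all large budgets (Theorem~\ref{th:lower}).
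\end{itemize}

Several of our tools are borrowed. Approximation by one half-space per dyadic cube is the wedgelet idea of \citet{Donoho}. Our flatness estimate is a square function estimate of the type of \citet{Dorronsoro} and \citet{Jones}. Its proof uses the semigroup calculus of \citet{BL} for the Gaussian isoperimetric profile, and the barycentric distance to half-spaces of \citet{Eldan} and \citet{BBJ}. Heat flow was used for affine approximation of Lipschitz maps by \citet{HN}. Our local procedure is disagreement-based elimination \citep{BBL,Hanneke,Kolt}, with sample sizes chosen to avoid logarithms, and Lemma~\ref{lem:dis} is a disagreement coefficient bound in the spirit of \citet{Friedman}. The lower bound for $\alpha\beta=1$ superposes the boundary perturbations of \citet{CN} at all scales, by a stopping-time construction of a kind familiar in harmonic analysis.

\section{Active learning algorithm with rejection and local half-spaces}\label{sec:algo}

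\subsection{Notations and definitions}

Let $P$ be the law of $(X,Y)\in[0,1]^d\times\{0,1\}$, let $\Pi$ be the law of $X$, and let $\eta(x)=P(Y=1\mid X=x)$. The risk $R(g)=P(g(X)\ne Y)$ is minimized by $g^*=\one_{G}$, where $G=\{\eta\ge1/2\}$. We put $\Delta=|\eta-1/2|$, so that the score is $\Delta+1/2$. The excess risk on a set $B$ and the total excess risk are
\[
\cE_B(g)=2\int_B\Delta\,\one_{\{g\ne g^*\}}\,d\Pi,
\qquad \cE(g)=\cE_{[0,1]^d}(g)=R(g)-R(g^*).
\]

As in \citet{DHNS}, the marginal $\Pi$ is known, and one unit of budget buys a labeled point drawn from $\Pi(\cdot\mid D)$ for a set $D$ chosen by the learner. A \emph{learner} is a sequence of possibly randomized strategies, one for each budget $N$. Our lower bounds hold even if the learner may request the label of any point.

The letters $r$ and $\rho$ denote dyadic scales $1,\frac12,\frac14,\dots$, and $\cC_r$ is the partition of $[0,1]^d$ into cubes of side $r$. The cubes $3Q$ and $5Q$ are concentric with $Q$ and have three and five times its side. Half-spaces are closed, include $\emptyset$ and $\R^d$, and are identified with their indicators. We write $|\cdot|$ for the volume of a set and for the Euclidean norm of a vector.

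Since $3Q$ may leave $[0,1]^d$, we extend $\eta$ and the density of $\Pi$ to functions on $\R^d$ that are even and $2$-periodic in each coordinate. This extends $\Delta$, $G$, $\Pi$ and $\cE_B$ as well, and preserves H\"older constants. A labeled draw from $\Pi(\cdot\mid D)$, for bounded $D\subset\R^d$, still costs one label. Indeed, one picks a unit lattice cube with probability proportional to the mass of its intersection with $D$, and samples in the mirror image of that intersection in $[0,1]^d$.

For $d\ge2$ and $\beta\in(0,1]$ we set
\begin{equation}\label{eq:exponents}
\nu=2\beta+d-1,\qquad \gamma=\frac{1+\beta}{\nu},\qquad p=\frac{2}{\gamma(d-1)}>1 .
\end{equation}
When $\alpha\beta=1$, the rate \eqref{eq:minimax} is $N^{-\gamma}$. For $\beta=1$ we have $\gamma=\frac2{d+1}$ and $p=\frac{d+1}{d-1}$.

\subsection{Overall description of the algorithm}\label{sec:descr}

For an integer $j\ge0$ let
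\[
b=2^{-j},\qquad L=2^{\lfloor j/13\rfloor},\qquad \bar r=Lb .
\]
Section~\ref{sec:budget} shows that the steps below use at most $c_0b^{-\nu}$ labels, with $c_0=c_0(d,\beta)$. Given $N$, we take the largest $j$ such that $c_0b^{-\nu}\le N$, and we return a constant classifier if there is none. We fix a finite family $\cH$ of half-spaces such that, on $[-1,2]^d$, every half-space agrees with a member of $\cH$ outside a set of volume $b^{d+3}$. Every request uses fresh labels.

\paragraph{Step 1: rejection.}
Go through the scales $r=1,\frac12,\dots,b$. At scale $1$ examine the whole cube. At a scale $r<1$ examine the children of the cubes rejected at scale $2r$. To examine $Q\in\cC_r$, draw $\lceil(rb)^{-\beta}\rceil$ labels from $\Pi(\cdot\mid Q)$, compute their mean $\hat\eta_Q$, and put $\hat\Delta_Q=|\hat\eta_Q-1/2|$. List the examined cubes with $\hat\Delta_Q\le Lr^\beta$ in increasing order of $\hat\Delta_Q$. Let $\cU_r(m)$ consist of the first $m$ cubes of this list, or of the whole list if it is shorter. The cubes \emph{rejected} at scale $r$ are those of $\cU_r(r^{2-d}/b)$.

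We denote by $A$ the union of the cubes rejected at scale $\bar r$. Note that $|A|\le\bar r^2/b=L^2b$.

\paragraph{The local procedure $\Fit(Q,n)$.}
Let $V_0=\cH$ and $\varepsilon_k=2^{-k}\Pi(3Q)$. Stage $k=0,1,\dots$ is as follows.
\begin{itemize}
\item If all members of $V_k$ coincide on $Q$, stop.
\item Let $D_k$ be the set of points of $3Q$ on which they do not all agree, and let $n_k=\lceil\sqrt n\,\Pi(D_k)/\varepsilon_k\rceil$. If $n_0+\dots+n_k>n$, stop.
\item Draw $n_k$ labeled points from $\Pi(\cdot\mid D_k)$. Let $\hat R_k(H)$ be $\Pi(D_k)$ times the proportion of them that $H$ misclassifies, and set
\[
V_{k+1}=\Big\{H\in V_k:\ \hat R_k(H)\le\min_{V_k}\hat R_k+\varepsilon_k\Big\}.
\]
\end{itemize}
The output is any member of the last $V_k$. Lemma~\ref{lem:dis} gives $\Pi(D_k)>0$, so the procedure is well defined and terminates.

\paragraph{The candidates.}
A \emph{candidate} is a pair $(r,m)$, where $b\le r\le\bar r$ and $m$ is a power of two with $r^{1-d}\le m\le r^{2-d}/b$. It describes a random classifier $g_{r,m}$. On each $Q\in\cU_r(m)$, this classifier is the output of $\Fit(Q,\lceil b^{-\nu}/m\rceil)$. At any other point $x$ it equals $\one_{\{\hat\eta_Q\ge1/2\}}$, where $Q$ is the smallest examined cube of side at least $r$ that contains $x$. All candidates agree outside $A$.

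\paragraph{Step 2: selection.}
We cannot afford to build every $g_{r,m}$, so we try each candidate on a few cubes. Let $K_r$ be the number of cubes of $\cC_r$ inside $A$. One \emph{trial} of $(r,m)$ picks one of these cubes $Q$ uniformly and builds $g_{r,m}$ afresh on $Q$ alone. It then draws $n'=\lceil b^{-2\beta}\rceil$ labeled points from $\Pi(\cdot\mid Q)$ and records
\begin{equation}\label{eq:trial}
W=\frac{K_r\Pi(Q)}{n'}\sum_{i=1}^{n'}(1-2Y_i)\,g_{r,m}(X_i).
\end{equation}
Run $L^{11}$ independent trials of each candidate, and let $(\hat r,\hat m)$ have the smallest average record. If $A$ is empty, take any candidate.

\paragraph{Step 3: output.}
Build $g_{\hat r,\hat m}$ on the whole cube and return it as $\hat g_N$.

\subsection{Theoretical guarantees}

\subsubsection{Assumptions}

\begin{ass}[Smoothness]\label{ass:smooth}
For some $\beta\in(0,1]$ and $s>0$, we have $|\eta(x)-\eta(z)|\le s\|x-z\|_\infty^\beta$ for all $x,z\in[0,1]^d$.
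\end{ass}

\begin{ass}[Strong density]\label{ass:density}
The marginal $\Pi$ has a density $p_X$ with $0<\mu_{\min}\le p_X\le\mu_{\max}$ on $[0,1]^d$, where $\mu_{\min}\le1\le\mu_{\max}$.
\end{ass}

\begin{ass}[Margin]\label{ass:margin}
For some $\alpha,C_0>0$, we have $P(\Delta(X)\le t)\le C_0t^\alpha$ for all $t>0$.
\end{ass}

We write $\cP$ for the class of distributions that satisfy the three assumptions with given constants. The setting of \citet{DHNS} corresponds to $\alpha=\beta=1$. Their bounded score density is stronger than Assumption~\ref{ass:margin}. They state the lower bound on $p_X$ at the points where $p_X>0$. The proof of their Lemma~A.1, however, uses $\Pi(Q)\ge c\,r^d$ for every cell $Q$ of the partition, and this amounts to the lower bound in Assumption~\ref{ass:density}.

\subsubsection{Rates of convergence}

\begin{theo}\label{th:upper}
Let $d\ge2$, $\beta\in(0,1]$ and $\alpha=1/\beta$. There are constants $C,c>0$, depending only on $d,\beta,s,\mu_{\min},\mu_{\max},C_0$, with the following property. For every $P\in\cP$ there is a deterministic sequence $(\theta_N(P))_{N\ge1}$ with
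\begin{equation}\label{eq:theta}
\sup_N\theta_N(P)\le C,\qquad \lim_{N\to\infty}\theta_N(P)=0,\qquad \sum_{N\ge1}\frac{\theta_N(P)^p}{N}\le C,
\end{equation}
such that, for every $N$, the classifier of Section~\ref{sec:descr} satisfies
\[
R(\hat g_N)-R(g^*)\le\theta_N(P)\,N^{-\gamma}
\]
in expectation, and also with probability at least $1-Ce^{-N^c}$.
\end{theo}

The algorithm does not use $s$ or $C_0$. For $\beta=1$, one learner thus has excess risk $o(N^{-2/(d+1)})$ whatever the values of these constants. The bound does not depend on the confidence level $1-\delta$ as long as $\delta\ge Ce^{-N^c}$. The first property in \eqref{eq:theta} shows that the gain costs nothing in the worst case. The third one quantifies the gain: if each budget $N\le n$ has weight $1/N$, then $\theta_N(P)\le u(\log n)^{-1/p}$ outside a proportion $Cu^{-p}$ of the total weight, for every $u>0$.

The next result is the converse.

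\begin{theo}\label{th:lower}
Let $d\ge2$, $\beta\in(0,1]$ and $s\ge1$, and let $C_0$ be large enough in terms of $d,\alpha,\beta$. Assume one of the following.
\begin{enumerate}
\item[(i)] $\alpha\beta=1$, and $\psi$ is a positive non-increasing sequence with
\begin{equation}\label{eq:test}
\sum_{N\ge1}\frac{(N^\gamma\psi(N))^p}{N}<\infty .
\end{equation}
\item[(ii)] $\alpha\beta<1$, and $\psi(N)$ is the rate \eqref{eq:minimax} multiplied by a small enough constant $c(d,\alpha,\beta)>0$.
\end{enumerate}
Then, for every learner $(\tilde g_N)$, there is $P\in\cP$ with uniform marginal such that
\[
\sum_{N\ge1}\PP\big(\cE(\tilde g_N)<\psi(N)\big)<\infty .
\]
If $\alpha=\beta=1$, the score has a bounded density under this $P$.
\end{theo}

\begin{cor}\label{cor}
Let $\alpha\beta=1$, with $d,\beta,s,C_0$ as in Theorem~\ref{th:lower}.
\begin{enumerate}
\item[(a)] Let $\psi$ be positive and non-increasing. Then \eqref{eq:test} holds if and only if, for every learner, some $P\in\cP$ has $\E\,\cE(\tilde g_N)\ge\psi(N)$ for all large $N$.
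\item[(b)] For every positive sequence $\theta_N\to0$ and every learner, some $P\in\cP$ has $\E\,\cE(\tilde g_N)\ge\theta_NN^{-\gamma}$ for infinitely many $N$.
\item[(c)] As $n\to\infty$,
\[
\inf_{(\tilde g_N)}\ \sup_{P\in\cP}\ \frac1{\log n}\sum_{N\le n}\frac{N^\gamma\,\E\,\cE(\tilde g_N)}{N}\ \asymp\ (\log n)^{-1/p}.
\]
\end{enumerate}
\end{cor}

For example, let $\alpha=\beta=1$ and $a\ge0$. A single distribution can force the rate $N^{-2/(d+1)}(\log N)^{-a}$ at all large budgets exactly when $a>\frac{d-1}{d+1}$. Part (b) shows that the $o(\cdot)$ of Theorem~\ref{th:upper} cannot be replaced by a bound that is valid at all large budgets and independent of $P$.

\begin{rem}\label{rem:needed}
Two further restrictions in Theorem~\ref{th:upper} are necessary. For $d=\alpha=\beta=1$, no learner has excess risk $o(1/N)$ at every distribution. The theorem also fails if the support may have holes at all scales, that is, if the lower bound on $p_X$ is relaxed to ``$\Pi(Q)=0$ or $\Pi(Q)\ge|Q|$ for every dyadic cube $Q$''. Both facts are proved at the end of the Appendix.
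\end{rem}

\section{Practical considerations}\label{sec:practical}

\subsection{Uncertain regions and label budget}\label{sec:budget}

Because the rejection rates are prescribed, the budget is respected for every outcome of the labels. At scale $r$, Step~1 examines at most $2^d(2r)^{2-d}/b=4r^{2-d}/b$ cubes. It therefore uses at most
\[
\sum_{r\ge b}8\,r^{2-d-\beta}\,b^{-1-\beta}\le\frac{8}{1-2^{-\beta}}\,b^{-\nu}
\]
labels. Every candidate satisfies $1/\bar r\le m\le b^{1-d}\le b^{-\nu}$, and $b^{-2\beta}=b^{d-1}b^{-\nu}\le\bar r\,b^{-\nu}$. Hence a trial uses at most $4\bar r\,b^{-\nu}$ labels. There are at most $(j+1)^2$ candidates, so Step~2 uses at most
\[
4(j+1)^2L^{12}b\cdot b^{-\nu}\le4(j+1)^22^{-j/13}\,b^{-\nu}
\]
labels. Step~3 uses at most $2b^{-\nu}$. The total is at most $c_0(d,\beta)\,b^{-\nu}$.

The uncertain regions of Step~1 are found by sorting. For fixed $d$, the family $\cH$ can be taken of size polynomial in $N$, by placing the normal vector and the offset on a grid. The constants are chosen for the proofs, and we make no claim about performance at small budgets.

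\subsection{Illustrative example}

The gain is governed by the approximation error
\begin{equation}\label{eq:bias}
\cB(r)=\sum_{Q\in\cC_r}\ \inf_{H\text{ half-space}}\cE_{3Q}(H).
\end{equation}
For $\beta=1$, Lemma~\ref{lem:oracle} bounds the excess risk by a constant times $\cB(r)+r^{1-d}/N+b^2/L$, for every $r$ between a constant multiple of $b$ and $\bar r$. Piecewise constant classifiers give $\cB(r)=O(r^2)$, which leads to the minimax rate.

Suppose now that $G\cap[0,1]^d$ is a ball in the interior of the cube. A tangent half-space errs on $3Q$ only within distance $O(r^2)$ of the sphere, where $\Delta=O(r^2)$. Hence $\cB(r)=O(r^4)$, and the choice $r=\bar r$ gains a power of $N$. A general $G$ may have infinitely many components and a boundary that is rough at every scale. What remains true in that case is $\sum_r\cB(r)/r^2<\infty$, as Lemma~\ref{lem:flat} shows.

\section{Conclusion and perspectives}\label{sec:conclusion}

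When $\alpha\beta=1$ and $d\ge2$, rejection followed by local half-space fits is faster than the minimax rate at every distribution, and the series \eqref{eq:test} gives the exact size of the gain. When $\alpha\beta<1$, a single distribution already forces the rate \eqref{eq:minimax}. Our algorithm uses $\beta$, and we do not know whether one learner can satisfy \eqref{eq:theta} for all $\beta$ at once. We have also not treated $\beta>1$, where polynomial surfaces would have to replace half-spaces.

\appendix
\section*{Appendix}

In Sections~\ref{app:tech} and~\ref{app:upper} we assume $d\ge2$, $\alpha=1/\beta$ and $P\in\cP$. Throughout, the positive constants $C$ and $c$ may change from line to line and depend only on $d$ and the parameters of $\cP$.

\section{Technical results}\label{app:tech}

Besides Hoeffding's inequality we use two standard bounds. First, if $\xi_i\in[0,B]$ are independent, then Markov's inequality and $e^x\le1+2x$ on $[0,1]$ give
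\begin{equation}\label{eq:chernoff}
\PP\Big(\sum_i\xi_i>2\sum_i\E\xi_i+Bt\Big)\le e^{-t}.
\end{equation}
Second, take an i.i.d.\ labeled sample of size $n$, and let $S_n$ be the largest gap, over $H\in\cH$, between the empirical and the true error of $H$. Half-spaces have VC dimension $d+1$, so $\E S_n\le C/\sqrt n$. The bounded differences inequality gives $\PP(S_n>\E S_n+t)\le e^{-2nt^2}$. Both facts are in \citet[Chapters 2--4]{DL}. Together they yield
\begin{equation}\label{eq:vc}
\PP(S_n>t)\le Ce^{-nt^2}\qquad(t>0).
\end{equation}

\begin{lem}[Flatness of the Bayes set]\label{lem:flat}
The approximation error \eqref{eq:bias} satisfies
\[
\sum_r r^{-2}\,\cB(r)^{2/(1+\beta)}\le C .
\]
\end{lem}

\begin{proof}
If $G$ or its complement is null, then $\cB=0$. We exclude this case. Let $\TT=[-1,1)^d$ be a period and put $\ell=(\Delta/s)^{1/\beta}$. By Assumption~\ref{ass:smooth}, $\eta-1/2$ has a constant nonzero sign on $\{y:\|y-x\|_\infty<\ell(x)\}$. By Assumptions~\ref{ass:density} and~\ref{ass:margin}, and since $\alpha\beta=1$,
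\begin{equation}\label{eq:ell}
|\TT\cap\{\ell\le t\}|\le Ct\qquad(t>0).
\end{equation}

\emph{Distance to a half-space.}
Let $Z$ be a standard Gaussian vector in $\R^d$, with density $\varphi_d$. Let $\Phi$ be the standard normal distribution function and $I=\varphi_1\circ\Phi^{-1}$, so that $I''=-1/I$. For $t>0$ define
\[
u_t(x)=\PP(x+tZ\in G)\in(0,1),\qquad v_t(x)=t\nabla u_t(x)=\E[Z\,\one_G(x+tZ)].
\]
Fix $x$ and $t$. Choose a unit vector $e$ with $\langle v_t(x),e\rangle=|v_t(x)|$, and put
\[
z_0=-\Phi^{-1}(u_t(x)),\qquad H=\{y:\langle y-x,e\rangle\ge tz_0\}.
\]
Then $\PP(x+tZ\in H)=u_t(x)$ and $\E[\langle Z,e\rangle\one_H(x+tZ)]=I(u_t(x))$. Therefore
\begin{align}
I(u_t(x))-|v_t(x)|&=\E\big[(\langle Z,e\rangle-z_0)(\one_H-\one_G)(x+tZ)\big]\notag\\
&=t^{-d-1}\int_{G\triangle H}\dist(y,\partial H)\,\varphi_d\Big(\frac{y-x}t\Big)dy\ \ge0 .\label{eq:deficit}
\end{align}

\emph{A monotone quantity.}
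Let $J(t)=t^{-1}\int_\TT I(u_t)\ge0$. The number $I(u_t(x))$ is the covariance of $\langle Z,e\rangle$ and $\one_H(x+tZ)$. Hence
\[
I(u_t(x))^2\le u_t(x)(1-u_t(x))\le\PP\big(t\|Z\|_\infty\ge\ell(x)\big)\le2d\,e^{-\ell(x)^2/(2t^2)} .
\]
With \eqref{eq:ell} this gives $J(t)\le C$ for all $t>0$.

The function $u_t(x)$ is smooth, is periodic in $x$, and solves $\partial_tu_t=t\operatorname{div}\nabla u_t$. An integration by parts gives
\[
\frac{d}{dt}\int_\TT I(u_t)=-t\int_\TT I''(u_t)|\nabla u_t|^2=\frac1t\int_\TT\frac{|v_t|^2}{I(u_t)} .
\]
Since $|v_t|\le I(u_t)$ by \eqref{eq:deficit},
\[
-J'(t)=\frac1{t^2}\int_\TT\Big(I(u_t)-\frac{|v_t|^2}{I(u_t)}\Big)\ge\frac1{t^2}\int_\TT\big(I(u_t)-|v_t|\big).
\]
Integrating in $t$, we obtain
\begin{equation}\label{eq:square}
\int_0^\infty\int_\TT\big(I(u_t)-|v_t|\big)\,dx\,\frac{dt}{t^2}\le C .
\end{equation}

For $Q\in\cC_r$, let $\Gamma_Q$ be the infimum of $\int_{5Q\cap(G\triangle H)}\dist(y,\partial H)\,dy$ over the half-spaces $H\ne\emptyset,\R^d$. Put $\Gamma(r)=\sum_{Q\in\cC_r}\Gamma_Q$. For $(x,t)\in Q\times[r,2r)$, the quantity \eqref{eq:deficit} is at least $c\,r^{-d-1}\Gamma_Q$. These sets are pairwise disjoint, so \eqref{eq:square} yields
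\begin{equation}\label{eq:Gamma}
\sum_r r^{-2}\,\Gamma(r)\le C .
\end{equation}

\emph{From distances to the excess risk.}
We claim that
\begin{equation}\label{eq:claim}
\inf_H\int_{3Q\cap(G\triangle H)}\ell\le3\Gamma_Q .
\end{equation}
If $\Delta$ does not vanish on $3Q$, then $H=\emptyset$ or $H=\R^d$ makes the integral zero. Otherwise $\ell\le3r$ on $3Q$. Fix $H\neq\emptyset,\R^d$ and a ray that leaves $\partial H$ orthogonally, on either side. Parametrize the ray by the distance $z>0$ to $\partial H$. Let $O$ be the set of those $z$ whose point lies in $G\triangle H$, in $\{\Delta>0\}$, and in the interior of $5Q$. This set is open and bounded.

Let $(z_1,z_2)$ be a component of $O$, and let $z\in(z_1,z_2)$ correspond to a point $y\in3Q$. Then $[z,z+\min(\ell(y),r))\subset O$, and so $\ell(y)\le3\min(\ell(y),r)\le3(z_2-z)$. The integral of $\ell\,\one_{3Q}$ over the component is thus at most
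\[
\tfrac32(z_2-z_1)^2\le3\int_{z_1}^{z_2}z\,dz .
\]
Summing over components and integrating over rays proves \eqref{eq:claim}.

For any $t>0$ we have $\Delta=s\ell^\beta\le st^\beta\one_{\{\ell\le t\}}+st^{\beta-1}\ell$. The cubes $3Q$ lie in $[-1,2]^d$ and have bounded overlap. Hence \eqref{eq:ell} and \eqref{eq:claim} give
\[
\cB(r)\le C\big(t^{1+\beta}+t^{\beta-1}\Gamma(r)\big).
\]
Letting $t\downarrow\Gamma(r)^{1/2}$ gives $\cB(r)\le C\,\Gamma(r)^{(1+\beta)/2}$. We conclude by \eqref{eq:Gamma}.
\end{proof}

\begin{lem}[Size of the disagreement region]\label{lem:dis}
Let $V$ be a finite family of half-spaces that do not all coincide on a cube $Q$. Let $D$ be the set of points of $3Q$ on which they do not all agree. Then $0<|D|\le Cw$, where $w=\max_{H,H'\in V}|3Q\cap(H\triangle H')|$.
\end{lem}

\begin{proof}
By scaling, assume that $Q$ has center $0$ and side $2$. Take $x\in Q$ and $H_0,H_1\in V$ that disagree at $x$. As both are closed half-spaces, they disagree on a set of positive volume near $x$, so $|D|>0$. If neither boundary meets the closed Euclidean ball $B(x,1)$, this ball lies in $H_0\triangle H_1$. Then $w\ge c$ and we are done. We may therefore assume that there is $y\in\partial H_0\cap B(x,1)$. Note that $B(y,1)\subset3Q$.

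Let $z\in D$ be at distance $t>0$ from $\partial H_0$, and choose $H\in V$ with $z\in H\triangle H_0$. Put $\lambda=1/(12\sqrt d)$, so that $\lambda t\le\lambda|z-y|\le1/2$. Let $U$ be the set of points of $B(y,1/2)$ that lie on the side of $\partial H_0$ opposite to $z$, at a distance in $(0,\lambda t)$. Then $|U|\ge ct$.

For $u\in U$, the point $u'=(1-\lambda)u+\lambda z$ belongs to $B(y,1)$ and lies on the same side of $\partial H_0$ as $z$. Suppose that $u\notin H\triangle H_0$. Then $H$ gives the same label to $u$ and $z$. By convexity it gives this label to $u'$ as well, so $u'\in H\triangle H_0$. Hence $|U|\le w+(1-\lambda)^{-d}w$, and $t\le Cw$. Thus $D$ lies within distance $Cw$ of $\partial H_0$, which proves the lemma.
\end{proof}

\begin{lem}[Error of the local procedure]\label{lem:fit}
Let $\hat H$ be the output of $\Fit(Q,n)$, let $h=n^{-1/2}$, and put
\[
e_Q=\min_{H\in\cH}\cE_{3Q}(H)+h\sum_{i\ge0}2^{-i(1+\alpha)}\,\Pi\big(3Q\cap\{\Delta\le2^ih\}\big).
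\]
Then $\E\,\cE_Q(\hat H)\le Ce_Q$.
\end{lem}

\begin{proof}
Let $H^*$ attain the minimum, and put $\tau_k=(\varepsilon_k/e_Q)^{1/(2+\alpha)}$. The term with $2^ih\in(1/2,1]$ shows that $e_Q\ge h^{2+\alpha}\Pi(3Q)$. Hence $\tau_k\le\sqrt n$. Let $k^*$ be the first $k$ with $\varepsilon_k<Ke_Q$, where the constant $K\ge1$ is fixed below.

Call stage $k$ \emph{accurate} if, for all $H\in V_k$, the value $\hat R_k(H)$ is within $\varepsilon_k/2$ of its conditional mean given the past. Say that stage $k$ is \emph{reached correctly} if stages $0,\dots,k-1$ were completed and accurate. Members of $V_k$ agree on $3Q\setminus D_k$. So the conditional mean of $\hat R_k(H)-\hat R_k(H')$ is $\cE_{3Q}(H)-\cE_{3Q}(H')$. By induction, if stage $k$ is reached correctly, then
\begin{equation}\label{eq:invariant}
H^*\in V_k\qquad\text{and}\qquad\cE_{3Q}(H)\le e_Q+4\varepsilon_k\quad\text{for all }H\in V_k .
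\end{equation}
The sets $V_k$ decrease, so $\hat H$ then satisfies this bound whatever happens later.

Suppose that a stage $k<k^*$ is reached correctly. Then $\tau_k\ge1$, and we choose $i\ge0$ with $\tau_k\le2^i<2\tau_k$. For $H\in V_k$, splitting according to whether $\Delta\le2^ih$ gives
\[
\Pi\big(3Q\cap(H\triangle G)\big)\le\frac{2^{i(1+\alpha)}e_Q}{h}+\frac{5\varepsilon_k}{2^ih}\le\frac{C\sqrt n\,\varepsilon_k}{\tau_k}.
\]
If the members of $V_k$ coincide on $Q$, then $\cE_Q(\hat H)=\cE_Q(H^*)\le e_Q$. Otherwise Lemma~\ref{lem:dis} and Assumption~\ref{ass:density} give $\Pi(D_k)\le C\sqrt n\,\varepsilon_k/\tau_k$, with $C$ independent of $K$. This has two consequences.

First, $n_k\le1+Cn/\tau_k\le Cn/\tau_k$, and the same holds at the earlier stages. The $\tau_k$ form a geometric sequence, so $n_0+\dots+n_k\le CnK^{-1/(2+\alpha)}$. We fix $K$ so that this is at most $n$. Then the budget does not stop the procedure at stage $k$.

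Second, $n_k\varepsilon_k^2/\Pi(D_k)^2\ge\sqrt n\,\varepsilon_k/\Pi(D_k)\ge c\tau_k$. By \eqref{eq:vc}, stage $k$ is inaccurate with conditional probability at most $Ce^{-c\tau_k}$.

There are thus three possibilities. Stage $k^*$ is reached correctly; or the procedure stops earlier with $\hat H=H^*$ on $Q$; or some stage $k<k^*$ is reached correctly and is inaccurate. By \eqref{eq:invariant},
\[
\E\,\cE_Q(\hat H)\le(1+4K)e_Q+C\sum_{k<k^*}\varepsilon_ke^{-c\tau_k}
=e_Q\Big(1+4K+C\sum_{k<k^*}\tau_k^{2+\alpha}e^{-c\tau_k}\Big)\le Ce_Q .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Put $\sigma=(d-1)/(2\beta)$. We have $L^{13}\le1/b\le(2L)^{13}$. In particular, a union bound over polynomially many events, in terms of $1/b$, preserves a probability bound of the form $Ce^{-cL^\beta}$. Since $d\ge2$, we also have
\begin{equation}\label{eq:small}
L^2\bar r^{\beta+d}\le L^5b^{\beta+2}\le b^{1+\beta}/L .
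\end{equation}

\begin{lem}[Outcome of the rejection step]\label{lem:event}
There is a power of two $T$, with $1\le T\le C$, such that the following holds when $L\ge\max(T,2s+1)$. With probability at least $1-Ce^{-cL^\beta}$:
\begin{enumerate}
\item[(a)] $\Delta\le2L\bar r^\beta$ on $A$;
\item[(b)] for every $r\in[Tb,\bar r]$ and $m=Tr^{1-d}$, the excess risk of $g_{r,m}$ outside the cubes of $\cU_r(m)$ is at most $Cb^{1+\beta}\big((b/r)^{\sigma(1+\beta)}+1/L\big)$.
\end{enumerate}
\end{lem}

\begin{proof}
We may suppose that the means $\hat\eta_Q$ are drawn in advance, independently, for all dyadic cubes of side at least $b$. For $Q\in\cC_\rho$ put
\[
\xi_Q=\rho^{-\beta}|\hat\eta_Q-\E\hat\eta_Q|,\qquad u_Q=\rho^{-\beta}\sup_Q\Delta .
\]
Hoeffding's inequality and Assumptions~\ref{ass:density} and~\ref{ass:margin} give, for $u>0$,
\begin{equation}\label{eq:two}
\PP(\xi_Q\ge u)\le2e^{-2u^2(\rho/b)^\beta},\qquad \#\{Q\in\cC_\rho:u_Q\le u\}\le Cu^\alpha\rho^{1-d}.
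\end{equation}
Let $\Omega$ be the event that $\xi_Q\le(\bar r/\rho)^{\beta/2}$ for all $\rho\ge b$ and all $Q\in\cC_\rho$. It fails with probability at most $4b^{-d}e^{-2L^\beta}$. On $\Omega$ we have $\Delta\le(L+1+s)\bar r^\beta$ on $A$, which gives (a).

Call $Q\in\cC_\rho$ \emph{doubtful} if $\hat\Delta_Q\le(2s+1)\rho^\beta$. A doubtful cube has $\xi_Q\ge u_Q-3s-1$. For $\rho\ge\bar r$, on $\Omega$, this forces $u_Q\le3s+2$, so there are at most $C\rho^{1-d}$ doubtful cubes. For $\rho<\bar r$, their expected number is at most $C\rho^{1-d}$ by \eqref{eq:two}, and we apply \eqref{eq:chernoff} with $t=\rho^{1-d}\ge L$. So there is a power of two $T$ such that, with the required probability, every scale $\rho$ has at most $T\rho^{1-d}$ doubtful cubes.

The examined doubtful cubes come first in the list of Step~1, because $2s+1\le L$. They therefore all belong to $\cU_\rho(T\rho^{1-d})$. If $\rho\ge Tb$, then $T\rho^{1-d}\le\rho^{2-d}/b$, so they are all rejected.

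Call $Q$ \emph{misleading} if it is not doubtful and $\one_{\{\hat\eta_Q\ge1/2\}}\ne g^*(x)$ for some $x\in Q$. Let $(r,m)$ be as in (b). By the previous paragraph, every error of $g_{r,m}$ outside $\cU_r(m)$ lies in a misleading cube of side at least $r$. For a misleading $Q\in\cC_\rho$ and the corresponding point $x$,
\[
|\hat\eta_Q-\E\hat\eta_Q|\ge\hat\Delta_Q+\Delta(x)-s\rho^\beta>(1+u_Q)\rho^\beta .
\]
On $\Omega$ this forces $\rho<\bar r$ and $u_Q\rho^\beta\le\bar r^\beta$. The excess risk in (b) is thus at most
\[
\sum_{r\le\rho<\bar r}\ \ \sum_{Q\in\cC_\rho:\ u_Q\rho^\beta\le\bar r^\beta}2\mu_{\max}\,u_Q\,\rho^{\beta+d}\,\one_{\{\xi_Q>1+u_Q\}} .
\]
The terms are independent and bounded by $C\bar r^{\beta+d}$. By \eqref{eq:two}, the sum has expectation at most
\[
C\sum_{\rho\ge r}\rho^{\beta+d}e^{-2(\rho/b)^\beta}\sum_{Q\in\cC_\rho}u_Qe^{-2u_Q^2}
\le C\sum_{\rho\ge r}\rho^{1+\beta}e^{-2(\rho/b)^\beta}\le Cb^{1+\beta}(b/r)^{\sigma(1+\beta)} .
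\]
We conclude by \eqref{eq:chernoff} with $t=L$, by \eqref{eq:small}, and by a union bound over $r$.
\end{proof}

\begin{lem}[Excess risk]\label{lem:oracle}
If $L\ge\max(T,2s+1)$, then with probability at least $1-Ce^{-cL^\beta}$,
\[
\cE(\hat g_N)\le C\min_{Tb\le r\le\bar r}\Big\{\cB(r)+b^{1+\beta}(b/r)^{\sigma(1+\beta)}\Big\}+\frac{Cb^{1+\beta}}{L}.
\]
\end{lem}

\begin{proof}
Condition on an outcome of Step~1 that satisfies (a) and (b). Let $\bar\cE(r,m)$ be the conditional expectation of $\cE(g_{r,m})$.

\emph{Good candidates exist.}
Let $r\in[Tb,\bar r]$ and $m=Tr^{1-d}$. This pair is a candidate, and its local fits have $h^2\le mb^\nu=Tb^{2\beta}(b/r)^{d-1}$. We use the choice of $\cH$, the bounded overlap of the cubes $3Q$, and Assumption~\ref{ass:margin} to get
\[
\sum_{Q\in\cC_r}e_Q\le\cB(r)+Cb^3+Ch^{1+\alpha}\sum_{i\ge0}2^{-i}.
\]
Here $b^3\le b^{1+\beta}/L$ and $h^{1+\alpha}\le Cb^{1+\beta}(b/r)^{\sigma(1+\beta)}$. Lemma~\ref{lem:fit} and property (b) now give
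\begin{equation}\label{eq:good}
\bar\cE(r,m)\le C\big(\cB(r)+b^{1+\beta}(b/r)^{\sigma(1+\beta)}+b^{1+\beta}/L\big).
\end{equation}

\emph{Step 2 finds one.}
If $A$ is empty, all candidates coincide. Otherwise, consider a trial of any candidate $(r,m)$. Its record \eqref{eq:trial} has mean $\E\int_A(1-2\eta)g_{r,m}\,d\Pi$. We have $R(g)=\E Y+\int_{[0,1]^d}(1-2\eta)g\,d\Pi$, and all candidates agree outside $A$. Hence $\E W-\bar\cE(r,m)$ does not depend on the candidate.

Next, $K_r\Pi(Q)\le\mu_{\max}|A|\le\mu_{\max}L^2b$. Condition on $Q$ and on the classifier built on it. By (a), the conditional mean of $W$ is at most $\mu_{\max}L^2b\cdot4L\bar r^\beta\le CL^4b^{1+\beta}$ in absolute value. Moreover, $W$ is then an average of $n'\ge b^{-2\beta}$ independent terms bounded by $\mu_{\max}L^2b$. Two applications of Hoeffding's lemma give
\[
\E e^{\lambda(W-\E W)}\le\exp\big(C\lambda^2L^8b^{2+2\beta}\big)\qquad(\lambda\in\R).
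\]
So the average of $L^{11}$ records is within $b^{1+\beta}/L$ of $\E W$, except with probability $2e^{-cL}$. By a union bound over the candidates, with the required probability,
\begin{equation}\label{eq:select}
\bar\cE(\hat r,\hat m)\le\min_{(r,m)}\bar\cE(r,m)+2b^{1+\beta}/L .
\end{equation}

\emph{Step 3 concentrates.}
Given Steps 1 and 2, $\cE(\hat g_N)$ is a nonnegative constant plus the independent terms $\cE_Q(\hat g_N)$, for $Q\in\cU_{\hat r}(\hat m)$. These cubes lie in $A$, so by (a) each term is at most $CL\bar r^{\beta+d}$. By \eqref{eq:chernoff} with $t=L$ and by \eqref{eq:small},
\[
\cE(\hat g_N)\le2\bar\cE(\hat r,\hat m)+Cb^{1+\beta}/L
\]
except with probability $e^{-L}$. Together with \eqref{eq:good} and \eqref{eq:select}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Define $\omega_i$ by $\cB(2^{-i})=(2^{-i}\omega_i)^{1+\beta}$. Lemma~\ref{lem:flat} states that $\sum_{i\ge0}\omega_i^2\le C$. Let $t_0=\log_2T$, and let $j_0\le C$ be the first $j$ with $L\ge\max(T,2s+1)$. For $j\ge j_0$ put
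\[
y_j=\min\big\{2^t\omega_{j-t}+2^{-\sigma t}:\ t\in\mathbb N,\ t_0\le t\le\lfloor j/13\rfloor\big\}.
\]
Taking $r=2^tb$ in Lemma~\ref{lem:oracle} gives $\cE(\hat g_N)\le Cb^{1+\beta}(y_j^{1+\beta}+2^{-j/13})$, except with probability $Ce^{-cL^\beta}$. Since $\cE\le1$, the same bound holds in expectation with a larger $C$.

We have $b\asymp N^{-1/\nu}$ and $L\asymp N^{1/(13\nu)}$. Both risk bounds of the theorem therefore hold with
\[
\theta_N(P)=C\big(y_j^{1+\beta}+2^{-j/13}\big),\qquad j=j(N).
\]
For the boundedly many $N$ that do not reach $j_0$ we take $\theta_N(P)=N^\gamma$. The budgets that share one value of $j$ satisfy $\sum1/N\le C$. So the three properties in \eqref{eq:theta} all follow from
\begin{equation}\label{eq:sumy}
\sum_{j\ge j_0}y_j^{(1+\beta)p}\le C .
\end{equation}

To prove \eqref{eq:sumy}, let $t_j$ be the smallest integer $t\in[t_0,\lfloor j/13\rfloor]$ with $\omega_{j-t}>2^{-(1+\sigma)t}$. If there is none, put $t_j=\lfloor j/13\rfloor+1$. We claim that $y_j\le C2^{-\sigma t_j}$. If $t_j>t_0$, take $t=t_j-1$ in the definition of $y_j$. If $t_j=t_0$, use that $t_0$ and the $\omega_i$ are bounded by $C$.

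By \eqref{eq:exponents}, $\sigma(1+\beta)p=\nu/\beta=2(1+\sigma)$. We treat separately the indices with $t_j=\lfloor j/13\rfloor+1$, and write $i=j-t_j$ for the others. This gives
\[
\sum_{j\ge j_0}y_j^{(1+\beta)p}\le C\sum_{j\ge0}2^{-2j/13}+C\sum_{i\ge0}\sum_{t\ge0}2^{-2(1+\sigma)t}\,\one_{\{2^{-(1+\sigma)t}<\omega_i\}}
\le C+C\sum_{i\ge0}\omega_i^2\le C .\qedhere
\]
\end{proof}

\section{Proofs of Theorem~\ref{th:lower} and of its consequences}

Let $\eta$ and $\eta_0$ take values in $[1/4,3/4]$, with $\|\eta-\eta_0\|_\infty\le w$, and let the marginal be the same in both cases. Under $\eta_0$, the likelihood ratio of one label has conditional second moment at most $1+16w^2/3\le e^{6w^2}$. By the Cauchy--Schwarz inequality, every event $F$ about the run of a learner with budget $N$ satisfies
\begin{equation}\label{eq:change}
\PP_\eta(F)^2\le e^{6Nw^2}\,\PP_{\eta_0}(F).
\end{equation}

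\begin{lem}[Many undetermined signs]\label{lem:signs}
Fix $\Pi$. Let $\eta_0$ and $\eta_\zeta$, for $\zeta\in\{-1,1\}^M$, take values in $[1/4,3/4]$, with $\|\eta_\zeta-\eta_0\|_\infty\le w$. Let $S_1,\dots,S_M$ be disjoint sets of mass $v$ such that $\zeta_i(\eta_\zeta-1/2)\ge w'>0$ on $S_i$, for all $i$ and $\zeta$. If $Nw^2\le M/96$ and $\zeta$ is uniformly distributed, then every learner satisfies
\[
\PP\big(\cE(\tilde g_N)<Mvw'/4\big)\le e^{-M/32}.
\]
\end{lem}

\begin{proof}
Let $\tilde\zeta_i=1$ if $\tilde g_N=1$ on at least half of the mass of $S_i$, and let $\tilde\zeta_i=-1$ otherwise. Each $i$ with $\tilde\zeta_i\ne\zeta_i$ contributes at least $vw'$ to the excess risk. Let $F_\zeta$ be the event that there are fewer than $M/4$ such indices. If the labels come from $\eta_0$, then $\tilde\zeta$ is independent of $\zeta$, and Hoeffding's inequality gives $\E_\zeta\PP_{\eta_0}(F_\zeta)\le e^{-M/8}$. By \eqref{eq:change} and Jensen's inequality, $\E_\zeta\PP_{\eta_\zeta}(F_\zeta)\le(e^{M/16}e^{-M/8})^{1/2}$.
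\end{proof}

The \emph{core} of a cube is the concentric cube of half its side.

\begin{lem}[A boundary that is rough at all scales]\label{lem:rough}
Let $\alpha\beta=1$, $s\ge1$ and $C_0\ge2\cdot6^\alpha$. There are $c_1,c_2>0$, depending only on $d$, with the following property. Let $(\kappa_k)_{k\ge1}$ be positive, with $\kappa_k/2\le\kappa_{k+1}\le2\kappa_k$ and $\sum_k\kappa_k^2\le c_1^2$. Put
\[
a_k=\kappa_k16^{-k},\qquad N_k=\frac{16^{k(d-1)}}{192\,a_k^{2\beta}} .
\]
Then there is a random $P\in\cP$, with uniform marginal, such that for every learner, every $k\ge1$ and every $N\le N_k$,
\[
\PP\big(\cE(\tilde g_N)<c_2a_k^{1+\beta}\big)\le\exp\big(-16^{k(d-1)}/64\big).
\]
The probability includes the draw of $P$. If $\beta=1$, the score has a density bounded by $12$.
\end{lem}

\begin{proof}
Write $x=(x',x_d)$. The cells of level $k$ are the dyadic cubes of side $16^{-k}$ in $[0,1]^{d-1}$. Fix a smooth function $\phi:\R^{d-1}\to[0,1]$ that has compact support in the open unit cube and equals $1$ on its core. Let $\phi_B$ be its copy rescaled to a cell $B$. Give all cells independent uniform signs $\zeta_B$.

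Starting from $F_0=1/2$, call a cell $B$ of level $k$ \emph{live} if $\|\nabla F_{k-1}\|_1\le1$ on $B$, and set
\[
f_k=a_k\sum_{B\text{ live, of level }k}\zeta_B\phi_B,\qquad F_k=F_{k-1}-f_k .
\]
We have $|f_k|\le\kappa_k16^{-k}$. The first derivatives of $f_k$ are at most $C\kappa_k$, and its second derivatives are at most $C\kappa_k16^k$, with $C=C(d)$. We take $c_1\le1$ small. Then $\|\nabla F_k\|_1\le2$ by induction: it is at most $1+C\kappa_k$ on live cells, and it is unchanged elsewhere. All $F_k$ take values in $[1/4,3/4]$. Since $a_{k+1}\le a_k/8$, they converge to a function $F$ with $\|F-F_k\|_\infty\le a_k/7$. Define
\[
\eta(x)=\frac12+\frac16\operatorname{sgn}\big(x_d-F(x')\big)\,\big|x_d-F(x')\big|^\beta\ \in[1/4,3/4].
\]
The map $x\mapsto x_d-F(x')$ is $3$-Lipschitz for $\|\cdot\|_\infty$, and $u\mapsto\operatorname{sgn}(u)|u|^\beta$ is $\beta$-H\"older with constant $2$. So Assumption~\ref{ass:smooth} holds with $s=1$. Conditioning on $x'$ shows that $P(\Delta(X)\le t)\le2(6t)^\alpha$. For $\beta=1$ it also shows that the score has a density bounded by $12$.

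We now show that at least half of the cells of each level are live, whatever the signs. For $l\le l'$, an integration by parts gives
\[
\Big|\int\langle\nabla f_l,\nabla f_{l'}\rangle\Big|=\Big|\int f_{l'}\operatorname{div}\nabla f_l\Big|\le C\kappa_l\kappa_{l'}16^{l-l'} .
\]
Hence $\int\|\nabla F_{k-1}\|_1^2\le Cc_1^2$. On a cell of level $k$, the oscillation of $\|\nabla F_{k-1}\|_1$ is at most $C\sum_{l<k}\kappa_l16^{l-k}\le Cc_1$, which is at most $1/2$ for small $c_1$. Thus $\|\nabla F_{k-1}\|_1\ge1/2$ throughout any cell that is not live. Such cells have total volume at most $4Cc_1^2\le1/2$, again for small $c_1$.

Fix $k$. The function $F_{k-1}$ and the live cells of level $k$ depend only on the signs of lower levels. Condition on all signs except those of these $M\ge16^{k(d-1)}/2$ cells. Let $\eta_0$ be defined like $\eta$, with $F_{k-1}$ in place of $F$. Then $\|\eta-\eta_0\|_\infty\le\frac13(8a_k/7)^\beta\le a_k^\beta$. For a live cell $B$ let
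\[
S_B=\big\{x:\ x'\in\text{core of }B,\ |x_d-F_{k-1}(x')|\le a_k/2\big\}.
\]
This set has volume $v=(2\cdot16^k)^{1-d}a_k$. On it we have
\[
\zeta_B\big(x_d-F(x')\big)\ge a_k-a_k/2-a_k/7\ge a_k/3 .
\]
Lemma~\ref{lem:signs}, with $w=a_k^\beta$ and $w'=a_k^\beta/18$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
It suffices to construct a random $P\in\cP$ for which the series in the theorem has finite expectation. Almost every realization of $P$ then has the required property.

(i) As $p>1$, we may replace $\psi(N)$ by its maximum with $N^{-\gamma}/\log(2N)$. Define $\bar a_i$ by $c_2\bar a_i^{1+\beta}=\psi(2^i)$. Let $k_i$ be the smallest integer with
\[
16^{k_i(d-1)}\ge192\cdot2^{i+1}(32\bar a_i)^{2\beta},
\]
and put $\bar\kappa_i=16^{k_i}\bar a_i$. The lower bound on $\psi$ gives
\begin{equation}\label{eq:many}
16^{k_i(d-1)}\ge c\,2^{i(d-1)/\nu}/(i+1).
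\end{equation}
The minimality of $k_i$ gives
\[
\bar\kappa_i^2\le C\,2^{2i/(d-1)}\,\bar a_i^{2\nu/(d-1)}\le C\big(2^{i\gamma}\psi(2^i)\big)^p .
\]
This is summable, by \eqref{eq:test} and the monotonicity of $\psi$. Choose $i_0$ so that $k_i\ge1$ for $i\ge i_0$ and $\sum_{i\ge i_0}\bar\kappa_i^2\le c_1^2/2$. Set
\[
\kappa_k=\sup_{i\ge i_0}\bar\kappa_i\,2^{-|k-k_i|}.
\]
Consecutive terms are within a factor $2$ of each other, and $\sum_k\kappa_k^2\le\frac53\sum_{i\ge i_0}\bar\kappa_i^2\le c_1^2$. So Lemma~\ref{lem:rough} applies.

Let $i\ge i_0$ and $2^i\le N<2^{i+1}$. We have $a_{k_i}\ge\bar a_i$. Let $k\ge k_i$ be the largest level with $a_k\ge\bar a_i$. Then $a_k\le32a_{k+1}<32\bar a_i$, so $N_k\ge2^{i+1}>N$. Moreover $c_2a_k^{1+\beta}\ge\psi(2^i)\ge\psi(N)$. Therefore
\[
\PP\big(\cE(\tilde g_N)<\psi(N)\big)\le\exp\big(-16^{k_i(d-1)}/64\big),
\]
which is summable over $N$ by \eqref{eq:many}.

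(ii) Let $z_k$ be the smallest multiple of $2^{-k}$ that is at least $2^{-k\alpha\beta}$. This sequence is non-increasing, $z_0=1$, and $z_k\sim2^{-k\alpha\beta}$. For $k\geq1$, tile the slab $\{z_k\le x_d<z_{k-1}\}$ with dyadic cubes of side $2^{-k}$. For large $k$ there are $M_k\asymp2^{k(d-\alpha\beta)}$ of them. Give the tiles independent uniform signs, and put
\[
\eta(x)=\tfrac12+\tfrac14\,\zeta_Q\dist_\infty(x,\partial Q)^\beta\qquad\text{for }x\text{ in a tile }Q,
\]
with $\eta=1/2$ at the remaining points. Here $\dist_\infty$ is the distance for $\|\cdot\|_\infty$. Assumption~\ref{ass:smooth} holds with $s=1$. The points within distance $t\le1$ of the boundary of their tile have volume at most
\[
C\sum_{k\ge1}2^{-k\alpha\beta}\min(1,2^kt)\le Ct^{\alpha\beta},
\]
where we used $\alpha\beta<1$. Hence Assumption~\ref{ass:margin} holds.

For large $N$, take the smallest $k$ with $N\le M_k2^{2k\beta}/96$, so that $2^{-k}\asymp N^{-1/(2\beta+d-\alpha\beta)}$. Condition on the signs outside the $k$-th slab, and let $\eta_0$ be obtained by setting the signs in that slab to zero. Apply Lemma~\ref{lem:signs} to the cores of the $M_k$ tiles, with $w=2^{-k\beta}$ and $w'=2^{-k\beta}/16$. It gives $\cE(\tilde g_N)\ge c\,2^{-k\beta(1+\alpha)}$, except with probability $e^{-M_k/32}$. This probability is summable over $N$.
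\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) If \eqref{eq:test} holds, apply Theorem~\ref{th:lower} to $2\psi$. Conversely, apply the stated property to the learner of Theorem~\ref{th:upper}. Then $N^\gamma\psi(N)\le\theta_N(P)$ for all large $N$, and \eqref{eq:test} follows from \eqref{eq:theta}.

(b) Choose $n_1<n_2<\cdots$ with $\sum_l\theta_{n_l}^p<\infty$, and put $\psi(N)=\sup\{\theta_{n_l}n_l^{-\gamma}:n_l\ge N\}$. The series \eqref{eq:test} is at most $C\sum_l\theta_{n_l}^p$. Now apply (a).

(c) The upper bound follows from \eqref{eq:theta} and H\"older's inequality. For the lower bound, let $K=\lceil\log_2n\rceil$ and apply Lemma~\ref{lem:rough} with
\[
\kappa_k=c_1(K+1)^{-1/2}\,2^{-\max(k-K,0)} .
\]
For large $n$ we have $N_1<\sqrt n$ and $N_K\ge n$. Given $N\in[\sqrt n,n]$, let $k$ be the smallest level with $N\le N_k$. Then $2\le k\le K$ and $N_k=16^\nu N_{k-1}\le16^\nu N$. A direct computation gives $N_k^\gamma a_k^{1+\beta}=192^{-\gamma}\kappa_k^{2/p}$. So the average of $N^\gamma\,\E\,\cE(\tilde g_N)$ over the random $P$ is at least $cK^{-1/p}$. Summing over these $N$ with weights $1/N$ proves the claim.
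\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:needed}]
For $d=1$, take $\Pi$ uniform and $\eta_z(x)=1/2+(x-z)/6$, with $z\in[0,1]$. Let $N\ge4$, $z\le1/2$ and $z'=z+N^{-1/2}$. The middle third of $[z,z']$ shows that the excess risks of any classifier under $\eta_z$ and $\eta_{z'}$ add up to at least $1/(27N)$. Put $q_N(z)=\PP_{\eta_z}(\cE(\tilde g_N)\ge1/(54N))$. By \eqref{eq:change}, $(1-q_N(z))^2\le e^{1/6}q_N(z')$. Hence $\int_0^1q_N\ge c$ for all $N\ge4$. By dominated convergence, $q_N$ cannot tend to zero everywhere.

For the second claim, let $\alpha\beta=1$ and use the tiles and the function $\eta$ of case (ii), so that $z_k=2^{-k}$ and $M_k=2^{k(d-1)}$. Let $\Pi$ have density $2^d$ on the cores of the tiles and density $0$ elsewhere. Every dyadic cube then has mass zero or mass at least its volume. The $k$-th slab has mass $2^{-k}$, and $\Delta\ge2^{-k\beta}/16$ on its cores. So Assumption~\ref{ass:margin} holds. The last paragraph of case (ii) applies unchanged. For every learner it gives one distribution with $\E\,\cE(\tilde g_N)\ge cN^{-\gamma}$ for all large $N$.
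\end{proof}

\end{document}
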